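# A Quarter-Derivative Limit for Convex Operator-Regularized Covariance Estimation from Sparse Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wong and Zhang (2017) estimate a covariance function in one step, by minimizing a quadratic loss plus a spectral penalty over positive semi-definite operators on a Sobolev space of order $r\ge2$. We determine how far this approach extends to sample paths of lower smoothness $\alpha\in(1/2,r)$. The mean is known, each curve is observed with Gaussian noise at a fixed number of uniform random times, and error is measured in the empirical $L^2$ norm. Some convex spectral penalty attains the minimax rate if and only if $\alpha\ge r-1/4$. Below this threshold, a polynomially slower lower bound holds simultaneously for all convex spectral penalties and all tuning parameters, even at a fixed covariance of rank one. The trace norm attains this bound. We also find the exact rate of each Schatten-$p$ penalty with $1\le p\le2$. With the Hilbert–Schmidt penalty, imposing positivity during the fit costs a power of the sample size for every $\alpha\in(1/2,r)$, whereas imposing it afterwards is optimal up to a logarithm.

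## 1 Introduction

Covariance function estimation underlies much of functional data analysis (FDA). Let $X_1,\dots,X_n$ be independent copies of a centered process $X$ on $[0,1]$ with covariance function $C_0$. The data are
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n;\quad j=1,\dots,m,$$
where the $T_{ij}$ are observation times and the $\varepsilon_{ij}$ are measurement errors. We consider sparse data, meaning that $m$ is fixed.

An estimator of $C_0$ should be positive semi-definite. The traditional two-step procedure smooths the raw covariances without any constraint and then discards negative eigenvalues. Wong and Zhang (2017) proposed a one-step alternative. They view a covariance function as an operator on a reproducing kernel Hilbert space (RKHS), constrain this operator to be positive semi-definite, and penalize its eigenvalues. For the Sobolev space of order $r$, they bound the squared empirical error by $n^{-r/(r+1)}$ in general and by $n^{-2r/(2r+1)}\log n$ in the periodic case. The second bound is nearly the one-dimensional rate, as is the bound of Cai and Yuan (2010) for an unconstrained estimator. In the simulations of Wong and Zhang, the constraint always improved accuracy. Wang, Wong and Zhang (2022) extended the theory to multidimensional domains and dense sampling.

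These results require $C_0$ to lie in the tensor product RKHS. In practice $r$ is chosen by the analyst, commonly as $2$, and the paths may be rougher. For kernel ridge regression in Sobolev spaces such misspecification is harmless, since retuning recovers the optimal rate (Fischer and Steinwart, 2020; Zhang et al., 2023). Gupta and Sriperumbudur (2026) give misspecified rates for unconstrained covariance estimators, and show that projecting onto the positive semi-definite cone afterwards preserves the $L^2$ rate. We know of no corresponding result for the one-step estimators.

We show that they behave differently. Consider uniform random times, Gaussian errors and paths of smoothness $\alpha\in(1/2,r)$. With the Schatten-$p$ penalty, $1\le p\le2$, and the best tuning, the worst-case squared empirical error has exact order
$$n^{-2\alpha/(2\alpha+d_p)},\qquad d_p=\max\Big\{1,\ \frac{4r-2\alpha}{2r+1/p-1/2}\Big\}.\tag{1}$$
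The minimax rate corresponds to $d_p=1$. The trace norm ($p=1$) therefore tolerates the loss of exactly a quarter of a derivative, and the Hilbert–Schmidt norm ($p=2$) tolerates none. No convex spectral penalty has a better rate than the trace norm, even if it is chosen from the data. For fixed $\alpha$ we have $d_p\to2$ as $r\to\infty$, so the exponent degrades to that of two-dimensional smoothing. The two-step Hilbert–Schmidt estimator keeps the one-dimensional rate, up to a logarithm, throughout this range.

The closest lower bound we know is that of Koltchinskii, Lounici and Tsybakov (2016), for curves observed continuously in white noise. They show that an unpenalized projection estimator cannot beat the two-dimensional rate. They also show that an $L^2$ nuclear-norm penalty with a separate frequency cutoff attains the one-dimensional rate at bounded rank. In our setting, one RKHS penalty must control both smoothness and rank. Our lower bound uses the general principle that the error of a convexly constrained least squares fit is governed by how much noise it can fit (Chatterjee, 2014). The main technical step is a bound on that quantity which exploits positivity.

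Section 2 defines the estimators, Section 3 states the results, and Section 4 gives an explicit example. The proofs of the results in Section 3 are in the supplemental material that follows.

## 2 Methodology

### 2.1 Spectral decomposition on RKHS

Fix an integer $r\ge2$. Let $\mathcal H(K)$ be the Sobolev space $\mathcal W^r$ on $[0,1]$, equipped with any Hilbert norm equivalent to the usual one, and let $K$ be its reproducing kernel. Write $\mathcal S(K)$ for the symmetric functions in $\mathcal H(K\otimes K)$. Each $C\in\mathcal S(K)$ defines an operator on $\mathcal H(K)$ by
$$(\mathcal C_Cf)(s)=\langle C(s,\cdot),f\rangle_{\mathcal H(K)}.$$
The cone $\mathcal S^+(K)$ consists of those $C$ for which $\mathcal C_C$ is positive semi-definite. For such $C$, denote the eigenvalues of $\mathcal C_C$ by $\tau_1(C)\ge\tau_2(C)\ge\cdots$.

Throughout, $\|\cdot\|$ is the $L^2$ norm. The empirical norm $\|\cdot\|_n$ comes from the inner product
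$$\langle g_1,g_2\rangle_n=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}g_1(T_{ij},T_{ik})\,g_2(T_{ij},T_{ik}).$$

### 2.2 One-step and two-step covariance estimators

The loss function is
$$\ell(C)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}\{Y_{ij}Y_{ik}-C(T_{ij},T_{ik})\}^2.$$
The *one-step estimators* of Wong and Zhang (2017) are
$$\hat C\in\operatorname*{arg\,min}_{C\in\mathcal S^+(K)}\{\ell(C)+\lambda\Psi(C)\},\qquad \Psi(C)=\sum_{k\ge1}\psi\{\tau_k(C)\},\tag{2}$$
where $\lambda>0$ and $\psi:[0,\infty)\to[0,\infty)$ is non-decreasing with $\psi(0)=0$.

Let $\mathcal M$ be the set of all solutions of (2) as $\lambda$ ranges over $(0,\infty)$ and $\psi$ over all convex functions of this kind. Let $\mathcal M_p\subset\mathcal M$ contain the solutions for the Schatten penalty $\psi(\tau)=\tau^p$, where $1\le p\le2$.

Solutions exist for the Schatten penalties. Indeed, compressing $\mathcal C_C$ to the span of the $K(\cdot,T_{ij})$ preserves the loss and increases no eigenvalue, and the resulting finite-dimensional problem is coercive.

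For comparison, let $\tilde C$ minimize $\ell(C)+\lambda\|C\|^2_{\mathcal H(K\otimes K)}$ over $\mathcal S(K)$, as in Cai and Yuan (2010). The *two-step estimator* $\tilde C_+$ deletes the negative terms from the $L^2$ eigen-decomposition of $\tilde C$. It uses the same loss and penalty as (2) with $p=2$, and differs only in how positivity is imposed.

## 3 Asymptotic properties

### 3.1 Assumptions

Let $e_1,e_2,\dots$ be a sufficiently regular orthonormal wavelet basis of $L^2[0,1]$, listed by increasing resolution (Cohen, Daubechies and Vial, 1993). Write $f_u=\int fe_u$. We use two standard properties:
$$\sup_t\sum_{u\le a}e_u(t)^2\lesssim a,\qquad \|f\|^2_{\mathcal H(K)}\asymp\sum_u u^{2r}f_u^2.\tag{3}$$
The basis enters only the analysis. Fix $\alpha\in(1/2,r)$ and $R>0$.

**Assumption 1.** The integer $m\ge2$ is fixed. The $T_{ij}$ are uniform on $[0,1]$, and the $\varepsilon_{ij}$ are $N(0,\sigma^2)$ with $\sigma>0$. All times, errors and curves are independent.

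**Assumption 2.** The process $X$ has mean zero and continuous paths, $\sup_t\mathbb EX(t)^8\le R$, and
$$\sum_{u\ge a}\mathbb E\Big(\int Xe_u\Big)^2\le Ra^{-2\alpha}\qquad\text{for all }a\ge1.$$

**Assumption 3.** For some $c_0>0$, the coefficients $(C_0)_{uv}$ of $C_0$ in the basis $\{e_u\otimes e_v\}$ satisfy
$$\sum_{u\ge a}\sum_{v\ge1}(C_0)_{uv}^2\ge c_0a^{-2\alpha}\qquad\text{for all }a\ge1.$$

Let $\mathcal P_\alpha$ be the class of laws satisfying Assumption 2. Its tail condition follows from a bound on $\mathbb E\|X\|^2_{\mathcal W^\alpha}$.

Assumption 3 is needed only for lower bounds. It says that $C_0$ is no smoother than $\alpha$, and it holds whenever some $L^2$ eigenfunction $\phi$ with positive eigenvalue has $\sum_{u\ge a}\phi_u^2\gtrsim a^{-2\alpha}$. For instance, the rank-one process
$$X=c\,\xi\sum_u u^{-\alpha-1/2}e_u,\qquad \xi\sim N(0,1),\tag{4}$$
satisfies Assumptions 2 and 3 for small $c>0$. Its series converges uniformly by (3), because $\alpha>1/2$.

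### 3.2 Rate of convergence

With $d_p$ as in (1), put
$$\delta_p=n^{-\alpha/(2\alpha+d_p)},\qquad \alpha_p=r+\frac14-\frac1{2p}.$$
Then $d_p>1$ exactly when $\alpha<\alpha_p$. We write $A_n=\Omega_P(b_n)$ if $b_n/A_n=O_P(1)$. Our main result is the following lower bound.

**Theorem 1.** *Let $1/2<\alpha<r$, and suppose that Assumptions 1–3 hold.*

*(a) If $\alpha\le r-1/4$, then $\inf_{\hat C\in\mathcal M}\|\hat C-C_0\|_n=\Omega_P(\delta_1)$.*

*(b) If $1\le p\le2$ and $\alpha\le\alpha_p$, then $\inf_{\hat C\in\mathcal M_p}\|\hat C-C_0\|_n=\Omega_P(\delta_p)$.*

The infima are taken after the data are drawn. The theorem therefore covers cross-validation, and even an oracle who knows $C_0$ and chooses both $\psi$ and $\lambda$. It applies at every fixed law satisfying the assumptions, whatever its rank. The next theorem shows that both bounds are attained.

**Theorem 2.** *Let $1/2<\alpha<r$ and $1\le p\le2$, and suppose that Assumption 1 holds. Let $\hat C$ solve (2) with $\psi(\tau)=\tau^p$ and*
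$$\lambda=\lambda_n:=n^{-\{2\alpha+2p(r-\alpha)\}/(2\alpha+d_p)}.$$
*Then $\|\hat C-C_0\|_n+\|\hat C-C_0\|=O_P(\delta_p)$ uniformly over $\mathcal P_\alpha$.*

The third theorem supplies the benchmark. Results of this type are known (Cai and Yuan, 2010; Gupta and Sriperumbudur, 2026), and we include a proof for our class and norm.

**Theorem 3.** *Let $1/2<\alpha<r$, and suppose that Assumption 1 holds.*

*(a) With $\lambda=n^{-2r/(2\alpha+1)}$, uniformly over $\mathcal P_\alpha$,*
$$\|\tilde C_+-C_0\|_n^2+\|\tilde C_+-C_0\|^2=O_P\{n^{-2\alpha/(2\alpha+1)}\log n\}.$$

*(b) There is $c>0$ such that, for large $n$, every estimator $\check C$ satisfies*
$$\sup_{\mathcal P_\alpha}\Pr\{\|\check C-C_0\|_n^2\ge cn^{-2\alpha/(2\alpha+1)}\}\ge1/2.$$

Together these results prove (1). Theorem 2 gives the upper bound. The lower bound comes from Theorem 1 applied to (4) when $\alpha\le\alpha_p$, and from Theorem 3(b) otherwise. Likewise, $\delta_1$ is the best rate over $\mathcal P_\alpha$ available from any convex spectral penalty. It is minimax for $\alpha\ge r-1/4$, and polynomially slower than the two-step rate for $\alpha<r-1/4$. This does not contradict the theorems of Wong and Zhang, since Assumption 3 places $C_0$ outside $\mathcal H(K\otimes K)$.

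The mechanism can be described informally. Suppose an eigenfunction is $e_1+h^{-\alpha}e_h$. To reproduce its rough part, an unconstrained estimator needs only the cross term $h^{-\alpha}(e_1\otimes e_h+e_h\otimes e_1)$, whose RKHS norm is of order $h^{r-\alpha}$. Positivity also forces the term $h^{-2\alpha}e_h\otimes e_h$. This term is negligible in $L^2$, but its RKHS norm is of order $h^{2(r-\alpha)}$. A convex penalty that admits one eigenvalue so large also admits many smaller ones with the same sum, and these fit noise.

Theorem 1 concerns the empirical norm, which is the norm of Wong and Zhang's theorems. For the integrated error we prove a more restricted statement.

**Proposition 1.** *Under the conditions of Theorem 1(b), there is $\epsilon>0$ such that $\inf\|\hat C-C_0\|=\Omega_P(\delta_p)$, where the infimum is over the solutions of (2) with $\psi(\tau)=\tau^p$ and $\lambda\ge n^{-\epsilon}\lambda_n$.*

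We make no claim about the integrated error for smaller $\lambda$, about non-convex penalties, or about growing $m$.

## 4 An example

Take $r=2$, the order used in the computations of Wong and Zhang, and let $X(t)=\xi\sqrt t$ with $\xi\sim N(0,1)$. Gupta and Sriperumbudur (2026) mention this process, with an added mean, as one whose paths lie outside a Sobolev RKHS. We check that it satisfies Assumptions 2 and 3 with $\alpha=1$ and a suitable $R$.

Let $\phi(t)=\sqrt t$, and let $P_a$ be the projection onto $\operatorname{span}\{e_u:u<a\}$. Replace $\phi$ on $[0,1/a]$ by its tangent at $1/a$. The new function is within $O(1/a)$ of $\phi$ in $L^2$ and has $\mathcal W^2$ norm $O(a)$. By (3), $\|\phi-P_a\phi\|\lesssim1/a$. Summing this bound over dyadic ranges of indices gives $\|(P_a\phi)''\|\lesssim a$.

By scaling, the $L^2[0,\epsilon]$ distance from $\phi$ to the affine functions equals $c\epsilon$ for some $c>0$. By Taylor's formula, the corresponding distance for $P_a\phi$ is $O(\epsilon^2a)$. Taking $\epsilon$ to be a small multiple of $1/a$ gives $\|\phi-P_a\phi\|\gtrsim1/a$.

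Under Assumption 1, the theorems now give the following squared empirical errors at the best tuning.

| Estimator | Squared error |
|---|---|
| One-step, Hilbert–Schmidt penalty | exact order $n^{-4/7}$ |
| One-step, trace norm (best rate among convex spectral penalties) | exact order $n^{-3/5}$ |
| Two-step, Hilbert–Schmidt penalty | $O_P(n^{-2/3}\log n)$ |

# Supplemental material

Constants in $\lesssim$ and $\asymp$, and the generic constant $c$, depend only on $r,\alpha,p,m,\sigma,R$, the RKHS norm and the basis. The symbol $\Xi$ denotes a non-negative random variable that is $O_P(1)$ uniformly over $\mathcal P_\alpha$. It may change between occurrences, but it never depends on $\psi$, $\lambda$ or the function being bounded.

## S1 Notation and comparison of norms

Identify a bivariate function $g$ with its matrix $(g_{uv})$ in the basis $\{e_u\otimes e_v\}$. Then $\|g\|$ is the Frobenius norm. Schatten norms of matrices are written $\|\cdot\|_{S_q}$.

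Let $D=\operatorname{diag}(u^r)$. By (3), the map $\Gamma w=\sum_uu^{-r}w_ue_u$ is an isomorphism from $\ell^2$ onto $\mathcal H(K)$, and $\mathcal C_C=\Gamma(DCD)\Gamma^*$. Hence $\|C\|_{\mathcal H(K\otimes K)}\asymp\|DCD\|$, and $C\in\mathcal S(K)$ lies in $\mathcal S^+(K)$ exactly when its matrix is positive semi-definite. In that case $\tau_k(C)$ is comparable to the $k$th eigenvalue of $DCD$, and
$$\|DC\|^2\le\|DC^{1/2}\|_{\rm op}^2\,\|C^{1/2}\|^2\lesssim\tau_1(C)\operatorname{tr}C.\tag{5}$$

Let $\bar C_a\in\mathcal S^+(K)$ retain the entries of $C_0$ with $u,v<a$. Assumption 2 and the inequality $(C_0)_{uv}^2\le(C_0)_{uu}(C_0)_{vv}$ give
$$\|\bar C_a-C_0\|\lesssim a^{-\alpha},\qquad \|\bar C_a-C_0\|_n=O_P(a^{-\alpha}),\qquad \sum_k\tau_k(\bar C_a)\lesssim a^{2r-2\alpha}.\tag{6}$$
The middle bound uses $\mathbb E\|g\|_n^2=\|g\|^2$ for non-random $g$. The last follows by summing $u^{2r}(C_0)_{uu}$ over dyadic ranges. Put $L=\sqrt n/\log n$.

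**Lemma 1.** *With probability tending to one, every $g\in\mathcal S(K)$ satisfies*
$$\|g\|_n\lesssim\|g\|+L^{-r}\|Dg\|,$$
$$\|g-C_0\|_n\lesssim\|g-C_0\|+L^{-r}\|Dg\|+\Xi L^{-\alpha}.$$
*Both bounds also hold, with the same remainder terms, when the empirical and $L^2$ norms of $g$ and $g-C_0$ are interchanged.*

*Proof.* Set $w_{uv}=1+\{\max(u,v)/L\}^{2r}$ and $\Phi(s,t)=(w_{uv}^{-1/2}e_u(s)e_v(t))_{u,v\le n}$. Summing (3) over dyadic ranges of $\max(u,v)$ gives $\|\Phi(s,t)\|^2\lesssim L^2$. For fixed $j\ne k$, the vectors $\Phi_i=\Phi(T_{ij},T_{ik})$ are independent, and $\mathbb E\Phi_i\Phi_i^\top=\operatorname{diag}(w_{uv}^{-1})\preceq I$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centered symmetric $q\times q$ matrices with $\|A_i\|_{\rm op}\le B$ satisfy
$$\Pr\Big(\Big\|\sum_iA_i\Big\|_{\rm op}\ge t\Big)\le2q\exp\Big\{-\frac{t^2/2}{\|\sum_i\mathbb EA_i^2\|_{\rm op}+Bt/3}\Big\}.$$
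Apply it to $A_i=\Phi_i\Phi_i^\top-\mathbb E\Phi_i\Phi_i^\top$ with $t=n/2$. Here $B\lesssim L^2$ and $\|\sum_i\mathbb EA_i^2\|_{\rm op}\lesssim nL^2$, so the probability is at most $2n^2\exp(-c\log^2n)$. Take a union bound over $(j,k)$. With probability tending to one,
$$\big|\|g\|_n^2-\|g\|^2\big|\le\tfrac12\sum_{u,v}w_{uv}g_{uv}^2\le\tfrac12\|g\|^2+L^{-2r}\|Dg\|^2$$
for all symmetric $g$ supported on $u,v\le n$.

For general $g$, the Cauchy–Schwarz inequality and (3) bound the supremum norm of the part with $\max(u,v)>n$ by $cn^{1-r}\|Dg\|\lesssim L^{-r}\|Dg\|$. This proves the first bound and its reverse.

Apply these two bounds to $g-\bar C_L$. The remaining assertions follow from (6) and $\|D\bar C_L\|\lesssim L^{r-\alpha}$, which holds by (5). ∎

Now fix $p\in[1,2]$ and write
$$\delta=\delta_p,\quad h=n^{1/(2\alpha+d_p)},\quad M=h^{2r-2\alpha},\quad \theta=2r+\tfrac1p-\tfrac12,\quad \kappa=\alpha_p-\alpha.$$
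Thus $\delta=h^{-\alpha}$ and $\lambda_n=\delta^2M^{-p}$. Let $J$ be a power of two with $J\asymp h^{d_p/2}$. Since $1\le d_p<2$, we have $h^{1/2}\lesssim J\lesssim h$. Since $2\alpha+d_p>2$, the ratio $h/L$ tends to zero polynomially. Moreover,
$$J/\sqrt n\asymp\delta,\qquad M\lesssim\delta J^\theta,\qquad h^r\lesssim J^{2r-\max(\kappa,0)},\tag{7}$$
and $M\asymp\delta J^\theta$ when $\kappa\ge0$.

Only the last relation in (7) needs comment. If $\kappa\le0$, then $J^2\asymp h$. If $\kappa>0$, it follows from $J^\theta\asymp h^{2r-\alpha}$ and the identity $(2r-\kappa)(2r-\alpha)=r\theta+\kappa\alpha$.

For $C\in\mathcal S^+(K)$, define the normalized quantities
$$y=\|C-C_0\|/\delta,\qquad y_n=\|C-C_0\|_n/\delta,\qquad z=\tau_1(C)/M.$$

**Lemma 2.** *Every $C\in\mathcal S^+(K)$ satisfies $h^{-r}\|DC\|\lesssim\delta(1+y+z)$. Further, there is $\epsilon_0>0$ such that, with $\epsilon_n=n^{-\epsilon_0}$ and with probability tending to one, every $C\in\mathcal S^+(K)$ satisfies*
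$$y\le cy_n+\epsilon_n(1+z),\qquad y_n\le cy+\epsilon_n(1+z).$$

*Proof.* Split the trace at $u=h$ and use $C_{uu}\lesssim u^{-2r}\tau_1(C)$. Since $\alpha>1/2$,
$$\operatorname{tr}C\le\operatorname{tr}C_0+h^{1/2}y\delta+czMh^{1-2r}\lesssim1+y+z.$$
The first assertion follows from (5) and $M=h^{2r}\delta^2$.

The remainders in Lemma 1, divided by $\delta$, are therefore at most $c(h/L)^r(1+y+z)+\Xi(h/L)^\alpha$. Both coefficients tend to zero polynomially. Absorbing the term in $y$ gives the second assertion. ∎

## S2 The noise on the positive semi-definite cone

Put $Z^\circ_{ijk}=Y_{ij}Y_{ik}-C_0(T_{ij},T_{ik})$ and
$$\nu(g)=\frac1{nm(m-1)}\sum_i\sum_{j\ne k}Z^\circ_{ijk}\,g(T_{ij},T_{ik}).$$
Let $W$ be the symmetric matrix with entries $\nu(e_u\otimes e_v)$. For $g\in\mathcal S(K)$ we have $\nu(g)=\sum_{u,v}W_{uv}g_{uv}$, because the expansion of $g$ converges pointwise.

In this section $a$ and $b$ are powers of two. Let $I_a=\{a,\dots,2a-1\}$, and let $g^{ab}$ denote the $I_a\times I_b$ block of $g$.

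Given the times, $Z^\circ_{ijk}$ has mean zero and bounded fourth moment. Hence $W^{ab}$ is the average of $n$ independent copies of a centered matrix $U$ with
$$\mathbb E\langle U,G\rangle^2\lesssim\|G\|^2\ \text{ for non-random }G,\qquad \mathbb E\|U\|^4\lesssim a^2b^2.\tag{8}$$
The second bound uses (3).

**Lemma 3.** *For $a\le b$,*
$$\mathbb E\|W^{ab}\|^2\lesssim\frac{ab}n,\qquad \mathbb E\operatorname{tr}(C_0^{aa}W^{ab}W^{ba})\lesssim\frac{a^{-2\alpha}b}n,\qquad \mathbb E\|W^{ab}\|_{S_4}^4\lesssim\frac{ab^2}{n^2}\Big(1+\frac an\Big).$$

*Proof.* By (8), $\mathbb EUU^\top\preceq cbI$ and $\mathbb EU^\top U\preceq caI$. Since $\operatorname{tr}C_0^{aa}\le Ra^{-2\alpha}$, the first two bounds follow.

For the third, write
$$n^4\,\mathbb E\|W^{ab}\|_{S_4}^4=\sum_{i_1,\dots,i_4}\mathbb E\operatorname{tr}(U_{i_1}U_{i_2}^\top U_{i_3}U_{i_4}^\top).$$
Terms with four equal indices contribute $O(na^2b^2)$ in total. In every other non-zero term, the indices form two pairs. Two of the three pairings give $\operatorname{tr}\{(\mathbb EUU^\top)^2\}\lesssim ab^2$ and $\operatorname{tr}\{(\mathbb EU^\top U)^2\}\lesssim a^2b$. The third gives
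$$\mathbb E\operatorname{tr}\{(U_1U_2^\top)^2\}\le\mathbb E\|U_1U_2^\top\|^2=\operatorname{tr}\{(\mathbb EU^\top U)^2\}.$$
Each pairing occurs fewer than $n^2$ times. ∎

The next lemma is the key estimate. Let $F_k(C)=\tau_1(C)+\dots+\tau_k(C)$ and $\omega_k=\max(k^{1-1/p},\,kJ^{-1/p})$.

**Lemma 4.** *Simultaneously for all $C\in\mathcal S^+(K)$ and $x\ge0$ such that*
$$F_k(C)\le xM\omega_k\quad\text{for all }k\ge1,\tag{9}$$
*we have*
$$|\nu(C-\bar C_h)|\le\Xi\,\delta^2\big\{1+y+\sqrt{x(1+y)}\big\}.$$

*Proof.* Put $\gamma=1/(8r)$ and $\beta_a=\max(J,\,J^2a^{-1-\gamma})$. For $a\le b$, call the blocks $(a,b)$ and $(b,a)$ *low* if $a\le J$ and $b\le\beta_a$, and *high* otherwise.

The low blocks contain $O(\sum_{a\le J}a\beta_a)=O(J^2)$ entries. By Lemma 3 and (7), the restriction of $W$ to them has norm at most $\Xi\delta$. By the Cauchy–Schwarz inequality and (6), they contribute at most $\Xi\delta^2(1+y)$.

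Now take a high block with $a\le b$. Write $C^{ab}=G_aG_b^\top$, where $G_a$ consists of the rows of $C^{1/2}$ indexed by $I_a$. Let $\Pi$ be the projection onto the row space of $W^{ab}$, so that $\Pi$ has rank at most $a$. Then
$$\langle W^{ab},C^{ab}\rangle^2=\langle W^{ba}G_a,\Pi G_b\rangle^2\le\operatorname{tr}(C^{aa}W^{ab}W^{ba})\,\operatorname{tr}(\Pi C^{bb}).$$
The first factor is at most $\operatorname{tr}(C_0^{aa}W^{ab}W^{ba})+y\delta\|W^{ab}\|_{S_4}^2$. The second is at most the sum of the $a$ largest eigenvalues of $C^{bb}$. By the min–max principle, this sum is $O\{b^{-2r}F_a(C)\}$. Therefore
$$|\langle W^{ab},C^{ab}\rangle|\lesssim\sqrt{x(1+y)}\;Q_{ab},$$
where
$$Q_{ab}=(M\omega_a)^{1/2}b^{-r}\Big[\{\operatorname{tr}(C_0^{aa}W^{ab}W^{ba})\}^{1/2}+\delta^{1/2}\|W^{ab}\|_{S_4}\Big]$$
does not depend on $C$. By (6), the same bound applies to $\bar C_h$ with $x,y\lesssim1$.

It remains to show that the sum of $\mathbb EQ_{ab}$ over high blocks is $O(\delta^2)$. Lemma 3 and $J\lesssim n$ give
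$$\mathbb EQ_{ab}\lesssim(M\omega_a/n)^{1/2}\,b^{1/2-r}\big\{a^{-\alpha}+\delta^{1/2}a^{1/4}(1+a/J)^{1/4}\big\}.\tag{10}$$
For each $a$, the sum over $b$ is geometric. By (7),
$$(M/n)^{1/2}\asymp\delta^2h^r/J,\qquad (M\delta/n)^{1/2}\lesssim\delta^2J^{r+1/(2p)-5/4}.$$
There are three contributions.

- For $a\le J$, use $b>J^2a^{-1-\gamma}$ in the first term of (10). Its sum over $b$ is at most a constant times $\delta^2h^rJ^{-2r}a^{\kappa-1/4+\gamma(r-1/2)}$. By the last relation in (7), this is $O(\delta^2a^{-1/8})$.
- For $a\le J$, use $b>J$ in the second term. Its sum over $b$ is at most a constant times $\delta^2(a/J)^{3/4-1/(2p)}\le\delta^2(a/J)^{1/4}$.
- For $a>J$, we have $a^{-\alpha}\lesssim h^{-\alpha/2}=\delta^{1/2}$, so the second term dominates. Its sum over $b\ge a$ is $O\{\delta^2(a/J)^{3/2-r}\}$.

Each contribution sums to $O(\delta^2)$ over the relevant powers of two, the last because $r\ge2$. ∎

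We also need a positive semi-definite direction in which the noise is large.

**Lemma 5.** *For each $\eta>0$ there is $c_1>0$ with the following property. For large $n$, with probability at least $1-\eta$, some $\Delta\in\mathcal S^+(K)$ satisfies*
$$\operatorname{rank}\Delta\le J,\qquad \tau_1(\Delta)\lesssim J^{2r-1/2},\qquad \|\Delta\|_n\lesssim1,\qquad \nu(\Delta)\ge c_1\delta.$$

*Proof.* Let $G=W^{JJ}=n^{-1}\sum_iU_i$. Take $\Delta$ to be $J^{-1/2}$ times the projection onto the positive eigenspace of $G$, placed in the block $I_J\times I_J$. The first two properties are immediate. The third follows from Lemma 1, since $\|\Delta\|\le1$ and $J=o(L)$. Also
$$\nu(\Delta)=\tfrac12J^{-1/2}(\|G\|_{S_1}+\operatorname{tr}G).$$

Given the times and the curve, the products $\varepsilon_{1j}\varepsilon_{1k}$ with $j<k$ are orthogonal to each other and to all affine functions of the errors. Keeping only their contribution to $U_{uv}$ gives
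$$\mathbb EU_{uv}^2\ge\frac{\sigma^4}{2m(m-1)}\,\mathbb E\{e_u(T_{11})e_v(T_{12})+e_u(T_{12})e_v(T_{11})\}^2\ge\frac{\sigma^4}{m(m-1)}.$$
Thus $\mathbb E\|G\|^2\gtrsim J^2/n$. Next, write
$$\|G\|^2=n^{-2}\sum_i\|U_i\|^2+n^{-2}\sum_{i\ne i'}\langle U_i,U_{i'}\rangle.$$
By (8), the two terms have variances $O(J^4/n^3)$ and $O(J^2/n^2)$. Both are $o(J^4/n^2)$, so $\|G\|^2\gtrsim J^2/n$ with probability tending to one.

Lemma 3 gives $\|G\|_{S_4}^2=O_P(J^{3/2}/n)$. By Hölder's inequality,
$$\|G\|_{S_1}\ge\|G\|^3/\|G\|_{S_4}^2=\Omega_P(J^{3/2}n^{-1/2}).$$
By (8), $\operatorname{tr}G=O_P(J^{1/2}n^{-1/2})$, which is of smaller order. Hence $\nu(\Delta)=\Omega_P(J/\sqrt n)=\Omega_P(\delta)$. ∎

## S3 Proof of Theorem 1

For part (a), take $p=1$ in Sections S1 and S2. In both parts $\kappa\ge0$, so $M\asymp\delta J^\theta$.

Fix $\eta>0$. For a suitable constant $B$ and all large $n$, there is an event of probability at least $1-2\eta$ on which the conclusions of Lemmas 2, 4 and 5 hold, $\Xi\le B$ in Lemma 4, and $\|\bar C_h-C_0\|_n\le B\delta$. This event does not depend on $\psi$ or $\lambda$, and the rest of the argument is deterministic.

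Let $\hat C$ belong to $\mathcal M$ in part (a), or to $\mathcal M_p$ in part (b). The quantities $y,y_n,z$ now refer to $\hat C$. Set
$$x=F_J(\hat C)/M\ \text{ in (a)},\qquad x=\Psi(\hat C)^{1/p}/M\ \text{ in (b)}.$$
Then $x\ge z$. Condition (9) holds in (a) because the eigenvalues decrease, and in (b) by Hölder's inequality.

Let $y_0\in(0,1]$ be a small constant chosen below. We may assume $y_n\le y_0$, since otherwise the desired bound already holds.

*Step 1: $z$ is bounded by a constant $A$.* Suppose that $z>A$. By (6), if $A\ge1$ is large enough, then $\sum_k\tau_k(\bar C_h)\le\tau_1(\hat C)/2$. Define the competitor
$$C'=\bar C_h+t\Delta,\qquad t=c_2x\delta.$$
Since $\tau_1(\Delta)J^{1/p}\lesssim J^\theta\asymp M/\delta$, we can fix $c_2>0$ so that $t\,\tau_1(\Delta)J^{1/p}\le xM/2$.

In part (a), subadditivity of the Ky Fan sums $F_k$ gives, for every $k$,
$$F_k(C')\le\frac{\tau_1(\hat C)}2+\frac{\min(k,J)}{2J}F_J(\hat C)\le F_k(\hat C).$$
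By convexity of $F_k$, the same holds for every $C$ on the segment from $\hat C$ to $C'$. The Tomić–Weyl theorem states that such domination of partial sums implies $\sum_k\psi\{\tau_k(C)\}\le\sum_k\psi\{\tau_k(\hat C)\}$ for every non-decreasing convex $\psi$ (Marshall, Olkin and Arnold, 2011, 4.B.2). In part (b), the triangle inequality for the Schatten norm gives the same conclusion.

In both parts, then, the penalty on the segment never exceeds $\Psi(\hat C)$. Since $\hat C$ solves (2), the derivative of $\ell$ at $\hat C$ towards $C'$ is non-negative. That is,
$$\nu(C'-\hat C)\le\langle\hat C-C_0,\,C'-\hat C\rangle_n\le\|\hat C-C_0\|_n\,\|C'-C_0\|_n.$$
The left side equals $t\nu(\Delta)-\nu(\hat C-\bar C_h)$. Apply Lemmas 4 and 5 and divide by $\delta^2$ to obtain
$$c_1c_2x\le B\big\{1+y+\sqrt{x(1+y)}\big\}+y_0(B+c\,c_2x).$$
Choose $y_0\le c_1/(2c)$. Lemma 2 gives $y\le c+\epsilon_n(1+x)$. Dividing by $x>A$ therefore yields
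$$c_1c_2\lesssim B\,(A^{-1/2}+\epsilon_n^{1/2}).$$
This fails when $A$ is a large enough constant and $n$ is large. Hence $z\le A$.

*Step 2: bounded $z$ forces a bias.* Lemma 2 now gives $y\lesssim1$ and $h^{-r}\|D\hat C\|\lesssim A\delta$ for large $n$. For $q\ge1$, consider the rows with $u\ge qh$. By Assumption 3,
$$c_0^{1/2}q^{-\alpha}\delta\le\|\hat C-C_0\|+(qh)^{-r}\|D\hat C\|\le\delta\,(y+cAq^{-r}).$$
Since $\alpha<r$, we can fix $q$ with $cAq^{-r}\le c_0^{1/2}q^{-\alpha}/2$. Then $y\ge c_0^{1/2}q^{-\alpha}/2$.

Finally, $y\le cy_n+\epsilon_n(1+A)$ by Lemma 2. So $y_n$ is bounded below, for large $n$, by a positive constant that does not depend on $\hat C$. ∎

## S4 Proofs of Theorem 2 and Proposition 1

Let $\lambda=\zeta\lambda_n$, where $\zeta$ is non-random and $n^{-\epsilon_0/4}\le\zeta\le1$. For a solution $\hat C$, put $x=\Psi(\hat C)^{1/p}/M$. As before, $z\le x$ and (9) holds. Comparing the objective at $\hat C$ and at $\bar C_h$ gives
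$$\|\hat C-C_0\|_n^2+\lambda\Psi(\hat C)\le\|\bar C_h-C_0\|_n^2+\lambda\Psi(\bar C_h)+2\nu(\hat C-\bar C_h).$$
Use (6), Lemma 4 and $x\le1+x^p$, and then the inequality between arithmetic and geometric means:
$$y_n^2+\zeta x\le\Xi\big\{1+y+\sqrt{x(1+y)}\big\}\le\frac{\zeta x}4+\frac\Xi\zeta(1+y).$$
By Lemma 2, $y\le cy_n+\epsilon_n(1+x)$. Also $\Xi\epsilon_n/\zeta\le\zeta/4$ with probability tending to one. It follows that
$$y_n^2+\frac{\zeta x}2\le\frac\Xi\zeta(1+y_n),$$
so $y_n=O_P(\zeta^{-1})$ and $x=O_P(\zeta^{-3})$.

Taking $\zeta=1$ gives $y_n=O_P(1)$ and $x=O_P(1)$, and then $y=O_P(1)$ by Lemma 2. This proves Theorem 2.

Now take $\zeta=n^{-\epsilon_0/4}$. The penalty $\Psi(\hat C)$ at a solution is non-increasing in $\lambda$, as one sees by adding the optimality inequalities for two values of $\lambda$. Hence $\epsilon_nz=O_P(n^{-\epsilon_0/4})$ uniformly over $\lambda\ge\zeta\lambda_n$. Lemma 2 gives $y_n\le cy+o_P(1)$ on this range, and Proposition 1 follows from Theorem 1(b) with $\epsilon=\epsilon_0/4$. ∎

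## S5 Proof of Theorem 3

Let $N$ be a power of two with $N\asymp n^{1/(2\alpha+1)}$. Note that $N=o(L)$.

(a) Here $\lambda\asymp N^{-2r}$. Put $\rho^2=N^{-2\alpha}\log n$. Let $C^\dagger$ retain the blocks of $C_0$ with $ab\le N$, which is the usual hyperbolic cross approximation. Since $\|C_0^{ab}\|^2\le\operatorname{tr}C_0^{aa}\operatorname{tr}C_0^{bb}\lesssim(ab)^{-2\alpha}$,
$$\|C^\dagger-C_0\|^2+\lambda\|DC^\dagger D\|^2\lesssim\rho^2.$$

Set $g=\tilde C-C^\dagger$ and $Q^2=\|g\|_n^2+\lambda\|DgD\|^2$. On the event of Lemma 1 we have $\|g\|\lesssim Q$. The Cauchy–Schwarz inequality then gives $|\nu(g)|\lesssim VQ$, where
$$V^2=\sum_{u,v}\frac{W_{uv}^2}{1+\lambda(uv)^{2r}},\qquad \mathbb EV^2\lesssim\frac{N\log N}n\lesssim\rho^2.$$
Comparing the objective at $\tilde C$ and at $C^\dagger$ yields $Q^2\le\Xi(\rho^2+\rho Q)$. Thus $Q=O_P(\rho)$, and so
$$\|\tilde C-C_0\|=O_P(\rho),\qquad \|D\tilde CD\|=O_P(N^r\rho).$$

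Taking the positive part is the $L^2$ projection onto a closed convex cone containing $C_0$. Hence $\|\tilde C_+-C_0\|\le\|\tilde C-C_0\|$.

By the classical representer theorem, $\tilde C$ has finite rank and its range lies in $\mathcal H(K)$, so $\tilde C_+\in\mathcal S^+(K)$. Moreover $\tilde C_+=\tilde C\Pi$ for an orthogonal projection $\Pi$. Therefore $\|D\tilde C_+\|\le\|D\tilde C\|\le\|D\tilde CD\|$, and Lemma 1 gives $\|\tilde C_+-C_0\|_n=O_P(\rho)$.

(b) For $w\in\{0,1\}^{I_N}$, let $X=\xi\phi_w$, where $\xi\sim N(0,1)$ and
$$\phi_w=c_3\Big(e_1+N^{-\alpha-1/2}\sum_{u\in I_N}w_ue_u\Big).$$
By (3) and $\alpha>1/2$, these laws belong to $\mathcal P_\alpha$ when $c_3>0$ is small.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{N/8}$ words $w$ at pairwise Hamming distance at least $N/8$. Comparing first rows shows that their covariance matrices are at least $c_3^2N^{-\alpha}/\sqrt8$ apart in $L^2$. On the event of Lemma 1, which depends only on the times, the same separation holds in $\|\cdot\|_n$ up to a constant.

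Even if the scores $\xi_i$ are revealed, the Kullback–Leibler divergence between two of the data distributions is only
$$\frac{nm\|\phi_w-\phi_{w'}\|^2}{2\sigma^2}\lesssim c_3^2N.$$
For small $c_3$ and large $n$, Fano's inequality shows that every rule for identifying $w$ errs with average probability at least $3/4$. Apply this to the rule that selects the covariance nearest to $\check C$ in $\|\cdot\|_n$. On the event of Lemma 1, an error of this rule implies $\|\check C-C_0\|_n\gtrsim N^{-\alpha}$. That event has probability tending to one, which proves (b). ∎

## References

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics* 42, 2340–2381.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis* 1, 54–81.

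Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research* 21(205), 1–38.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2016). Estimation of low-rank covariance function. *Stochastic Processes and their Applications* 126. arXiv:1504.03009.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edn. Springer.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, J., Wong, R. K. W. and Zhang, X. (2022). Low-rank covariance function estimation for multidimensional functional data. *Journal of the American Statistical Association* 117. arXiv:2008.12919.

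Wong, R. K. W. and Zhang, X. (2017). Nonparametric operator-regularized covariance function estimation for functional data. arXiv:1701.06263.

Zhang, H., Li, Y., Lu, W. and Lin, Q. (2023). On the optimality of misspecified kernel ridge regression. arXiv:2305.07241.
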